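\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\def\<{\langle}\def\>{\rangle}
\def\E{\mathbb E}\def\R{\mathbb R}\def\de{{\rm d}}\def\sT{{\sf T}}
\def\cE{\mathcal E}\def\cH{\mathcal H}\def\cK{\mathcal K}\def\cL{\mathcal L}
\def\cF{\mathcal F}\def\cS{\mathcal S}\def\cU{\mathcal U}\def\cX{\mathcal X}
\def\cC{\mathcal C}\def\cD{\mathcal D}\def\cO{\mathcal O}
\def\sP{{\sf P}}\def\sC{{\sf C}}\def\eps{\varepsilon}\def\vt{\vartheta}
\def\tr{e_{\rm tr}}\def\ts{e_{\rm ts}}\def\Rmf{R^{\rm mf}}
\def\tsig{\tilde\sigma}\def\oK{\overline K}\def\ow{\overline w}

\title{The Overfitting Curve of Large Two-Layer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
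Montanari and Urbani proved that a two-layer network, trained by gradient flow from a mean field
initialization on $n$ samples in dimension $d$, does not overfit before time $(n/d)^{1/4}$. They predicted
that overfitting unfolds at times of order $n/d$. We follow the flow through this entire time scale, in the
proportional limit with $n/d$ large, and obtain:
$(i)$~Two-sided bounds on the train error and the second-layer norm at time $s\,n/d$, for pure noise and a
class of index models, in terms of two threshold energies of a spherical spin glass;
$(ii)$~The exact curve $\frac12\tau_*^2e^{-2\cE^2s}$ for the train error of wide networks, when the activation
is a linear function plus one Hermite polynomial, truncated at a diverging level;
$(iii)$~For random sign labels and every smooth even activation, an exact solution at every ratio $n/d$, in
which a network of dimension-free width reaches any positive train error in time $O(n/d)$;
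$(iv)$~A lower bound on the overfitting time for all targets and widths, with a sharp constant.
\end{abstract}

\section{Introduction}

A network that is large enough to fit noise may take a long time to do so, and early stopping exploits this
delay. Upper bounds on the generalization error certify that the delay exists, but they are silent about what
happens when it ends. To describe that stage one has to follow a non-convex dynamics until the train error
vanishes, while the weights travel far from their initialization.

We consider the model of Montanari and Urbani \cite{MU25}. The network and its empirical risk are
\[
f(x;\theta)=\frac1m\sum_{i=1}^m a_i\,\sigma(\<w_i,x\>),\qquad
\widehat R_n(\theta)=\frac1{2n}\sum_{j=1}^n\big(y_j-f(x_j;\theta)\big)^2,
\]
with $a_i\in\R$ and $w_i\in\mathbb S^{d-1}$. The test error $R(\theta)$ is the expected loss on a fresh sample.
Both layers follow the gradient flow (GF)
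\begin{equation}\label{eq:GF}
\dot\theta=-m\,\sP_\theta\nabla\widehat R_n(\theta),
\end{equation}
where $\sP_\theta$ projects on the tangent space of the constraints. Our $t$ is the rescaled time $\hat t$ of
\cite{MU25}. The initialization is of mean field type: the $w_i(0)$ are independent and uniform, and the
$a_i(0)$ are deterministic with $|a_i(0)|\le a_0$.

For Gaussian inputs, \cite[Theorem 1]{MU25} gives
\begin{equation}\label{eq:MU}
\|a(t)\|_\infty\le C(1+t),\qquad |R(\theta(t))-\widehat R_n(\theta(t))|\le C(1+t)^2\sqrt{d/n}\,.
\end{equation}
This is informative for $t\ll(n/d)^{1/4}$. From a non-rigorous analysis of the dynamical mean field theory
(DMFT) of a Gaussian surrogate, the same paper predicts that for $m\asymp n/d$ the train error falls to zero
on the scale $t\asymp n/d$, along a scaling curve. That curve is obtained there only numerically. Three
questions remain.
\begin{itemize}
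\item[{\sf Q1.}] At what rate does the generalization error build up?
\item[{\sf Q2.}] Does overfitting continue until the data are interpolated, and along which curve?
\item[{\sf Q3.}] How large do the second-layer weights become?
\end{itemize}

Existing tools reach only part of the way. Generalization bounds based on the dissipation of the loss
\cite{CWH25} are one-sided. Rigorous DMFT \cite{CCM21} characterizes the flow on bounded time intervals, by
equations whose long-time behavior is hard to extract. The global convergence theorem of \cite{CB18} assumes
that the flow converges and gives no rate. Long-time results for online or population dynamics
\cite{BMZ24,GM26,INI26} include an analysis of feature unlearning, but no sample is reused in those settings,
so there is no overfitting. Overfitting of quadratic networks of extensive width is studied by DMFT in
\cite{MBB26}, in a regime where it occurs on the same time scale as learning.

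Section \ref{sec:main} states our results on the overfitting curve. Section \ref{sec:lower} gives a lower
bound on the overfitting time that needs no symmetry. Section \ref{sec:disc} returns to the questions above.
Proofs are in the appendices.

\section{Main results: The overfitting curve}\label{sec:main}

The data follow a $k$-index model,
\[
x_j\sim{\sf N}(0,I_d),\qquad y_j=\varphi(U^\sT x_j)+\tau\zeta_j ,\qquad U^\sT U=I_k .
\]
Here $\varphi$ is Lipschitz, $\tau>0$, and the independent noise $\zeta_j$ is centered and sub-Gaussian with
unit variance. We assume that $\sigma\in C^3$ is not constant, that $\sigma,\sigma',\sigma'',\sigma'''$ are
bounded, and that $\E\sigma(G)=0$. The letter $G$ always denotes a standard Gaussian variable or vector.

We first let $n,d\to\infty$ with $d/n\to\delta>0$, at fixed $m$ and $t$. By Lemma \ref{lem:limit}, the following
limits exist in probability:
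\[
\tr(t)=\lim\widehat R_n(\theta(t)),\qquad \ts(t)=\lim R(\theta(t)),\qquad
\gamma(t)=\sqrt\delta\,\lim\frac{\|a(t)\|_1}m .
\]
Thus $\gamma$ is the second-layer norm on the scale needed to fit noise.

Let $\mu_j$ be the coefficients of $\sigma$ in the orthonormal Hermite basis, and put
\[
h(q)=\sum_{j\ge1}\mu_j^2q^j,\qquad \tilde h(q)=h(q)-\mu_1^2q,\qquad \tsig(x)=\sigma(x)-\mu_1x,\qquad
L=\|\tsig'\|_\infty .
\]
Two constants attached to the spherical spin glass with covariance $\tilde h$ govern the dynamics. The first,
$\cE_-$, is the limiting energy of gradient ascent, defined precisely in Lemma \ref{lem:threshold}. The second,
$\cE_+$, is the algorithmic threshold of \cite{Sub21,HS25}. They satisfy
\begin{equation}\label{eq:energies}
0<\frac{2\tilde h'(1)\sqrt{h''(1)}}{\tilde h'(1)+h''(1)}\ \le\ \cE_-\ \le\ \cE_+:=\int_0^1\sqrt{h''(q)}\,\de q .
\end{equation}
The two explicit expressions agree when $\tilde h$ is a monomial. For $\sigma=\sin$, and for the centered
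cosine, their ratio exceeds $0.99$. We measure the mismatch by
\[
\Delta=\inf_{\lambda>0}\Delta_\lambda(\cE_-),\qquad
\Delta_\lambda(S)=L\Big(\frac{2(\cE_+-S)}\lambda+\big|\{q\in[0,1]:h''(q)<\lambda^2\}\big|\Big)^{1/2},
\]
where $|\cdot|$ is Lebesgue measure. Note that $\Delta=0$ if $\cE_-=\cE_+$.

\subsection{Technique}

\noindent\emph{Step 1:} We represent the limit $n,d\to\infty$ of the actual network as a deterministic gradient
flow in a Hilbert space. No Gaussian surrogate is involved. The derivation uses Gaussian conditioning
\cite{Bol14,BM11} and, as in \cite{CCM21}, time discretization. Related limits of Gaussian matrices appear in
\cite{Yan20,CCFF24}.

\smallskip\noindent\emph{Step 2:} We show that, well before time $n/d$, each neuron performs gradient ascent on
the spin glass and reaches energy $\cE_-$. For pure noise this correspondence, and the linear growth of $a(t)$
that it causes, were predicted in \cite[Appendix G.1.2]{MU25}.

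\smallskip\noindent\emph{Step 3:} On the scale $n/d$ we no longer track trajectories. A rigidity estimate shows
that, if the neurons have energy close to $\cE_+$, then what they jointly memorize is nearly proportional to
the label noise. A Lyapunov function, analogous to the normalized margin of \cite{LL20}, shows that they keep
this energy. These two facts control the train error.

\subsection{Training on pure noise and on data with latent structure}

Take $a_i(0)=a_0>0$ for all $i$. On bounded time intervals, and for $m$ and $1/\delta$ large, the pair
$(a,v)=(a_i,U^\sT w_i)$ follows the mean field equations of \cite{MU25}:
\begin{equation}\label{eq:MF}
\dot a=-\partial_a\Rmf,\qquad \dot v=-(I_k-vv^\sT)\nabla_v\Rmf,\qquad
\Rmf(a,v)=\tfrac12\E y^2-a\widehat\varphi(v)+\tfrac12a^2h(\|v\|^2).
\end{equation}
The initial condition is $(a_0,0)$, and
$\widehat\varphi(v)=\E\,\varphi(G)\sigma(\<v,G\>+\sqrt{1-\|v\|^2}\,G')$ with $G'$ an independent standard
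Gaussian. The error of the best linear predictor is $\tau_*^2/2$, where
\[
\tau_*^2=\tau^2+\E\varphi(G)^2-\|\E\nabla\varphi(G)\|^2 .
\]
We call the model \emph{escaping} if $a(t)\to+\infty$ in \eqref{eq:MF} and $\min_v\Rmf(a,v)>\tau_*^2/2$ for all
large $a$. Escape of this kind is studied for online SGD in \cite{INI26}. For $k=1$ it holds for every $a_0>0$
if the Hermite coefficients $\varphi_j$ of $\varphi$ satisfy
\begin{equation}\label{eq:example}
\mu_1\varphi_1>0,\qquad \mu_j\varphi_j\le0\quad(j\ge2),\qquad \textstyle\sum_j\mu_j\varphi_j>0;
\end{equation}
see Appendix \ref{app:example}. If $\mu_1\neq0$, this includes every nonzero linear target, up to the sign
of $U$.

\begin{theorem}\label{thm:curve}
Assume $\mu_1\ne0$ and $a_i(0)=a_0>0$. Assume that $\varphi=0$ or that the model is escaping. Let
$\delta\to0$ and $m\to\infty$ with $1/(m\delta)\to\alpha\in[0,\infty)$. Define $K,\rho(s)>0$ by
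\[
K^2=\cE_+^2+\Big(\Delta+\sqrt{\alpha\tilde h(1)}\Big)^2,\qquad
\rho(s)^2=1-\frac{\cE_-^2}{K^2}\big(1-e^{-2K^2s}\big).
\]
Then, for every $s>0$, the following hold at $t=s/\delta$, up to additive errors $o(1)$:
\begin{equation}\label{eq:chain}
1-\cE_+^2\int_0^s\rho(u)\,\de u\ \le\ 1-\frac{\cE_+\gamma(t)}{\tau_*}\ \le\
\frac{\sqrt{2\tr(t)}}{\tau_*}\ \le\ \rho(s).
\end{equation}
Moreover $\ts(t)\ge\tau_*^2/2-o(1)$, and the limit of $\|U^\sT w_i(t)\|$ is $O(\sqrt\delta)$.
\end{theorem}

The parameter $\alpha$ is the ratio $n/(md)$ of \cite{MU25}. A first consequence replaces \eqref{eq:MU} by a
two-sided law that is linear in $td/n$.

\begin{corollary}\label{cor:onset}
In the setting of Theorem \ref{thm:curve}, there is a constant $C$ such that, for every $s\in(0,1]$,
\[
\cE_-^2\,s-Cs^2-o(1)\ \le\ \frac{\ts(s/\delta)-\tr(s/\delta)}{\tau_*^2}\ \le\ \cE_+^2\,s+Cs^{3/2}+o(1).
\]
\end{corollary}

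If $\cE_-=\cE_+$ and $\alpha=0$, all four members of \eqref{eq:chain} equal $e^{-\cE_+^2s}$. Every activation in
the numerical experiments of \cite{MU25} is a linear function plus one Hermite polynomial, so that $\tilde h$
is a monomial. Since \eqref{eq:MU} and our theorem both concern bounded activations, we truncate:
\[
\sigma_M(x)=\chi(x/M)\Big(b_1x+b_p\frac{{\rm He}_p(x)}{\sqrt{p!}}\Big)-c_M,\qquad p\ge2,\quad b_1b_p\neq0 .
\]
Here $\chi$ is smooth, compactly supported and equal to one on $[-1,1]$, and $c_M$ centers $\sigma_M$.

\begin{corollary}\label{cor:exact}
In the setting of Theorem \ref{thm:curve}, let $\sigma=\sigma_M$ with $M$ large, let $\alpha\le1$, and set
$\cE=2|b_p|\sqrt{(p-1)/p}$. For each $s>0$, up to errors $O(\alpha+e^{-cM^2})+o(1)$,
\[
\tr(s/\delta)=\frac{\tau_*^2}2\,e^{-2\cE^2s},\qquad
\gamma(s/\delta)=\frac{\tau_*}{\cE}\big(1-e^{-\cE^2s}\big).
\]
If $\alpha=0$, then also $\ts(s/\delta)=\tau_*^2/2$ up to such an error. The constant $c>0$ and the implied
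constants do not depend on $M$ or $\alpha$.
\end{corollary}

\subsection{Training on random signs}

For random binary labels, as in the experiments of \cite{ZBH17}, we can reach interpolation with no condition
on $\Delta$. We can also allow unequal initial weights and any ratio $n/d$.

Let $E_\delta(x)$ be the limiting value of $n^{-1}\sum_j\zeta_j\sigma(\<w,x_j\>)$ after gradient ascent on this
function of $w\in\mathbb S^{d-1}$ has run for time $x\in\R$ from a uniform point (Appendix \ref{app:signs}).
Given a law $\pi$ on $\R$, define functions $x_b(\cdot)$, $b\in\R$, and $\varrho(\cdot)$ by
\begin{equation}\label{eq:newton}
\begin{gathered}
x_b''=E_\delta(x_b),\qquad x_b(0)=0,\qquad x_b'(0)=b,\\
\varrho=\dot u=\tau-\int x_b'(u)\,E_\delta(x_b(u))\,\pi(\de b),\qquad u(0)=0 .
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:signs}
Let $\sigma$ be even, $\varphi=0$, and $\zeta_j$ uniform on $\{\pm1\}$. Assume that, as $m\to\infty$, the
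empirical law of the $a_i(0)$ converges to a symmetric law $\pi$ with $\pi(\{0\})=0$.
\begin{itemize}
\item[$(a)$] For all $\delta>0$ and $t\ge0$, we have $\tr(t)\to\varrho(t)^2/2$ and $\ts(t)\to\tau^2/2$ as
$m\to\infty$. The function $\varrho$ decreases to zero exponentially fast.
\item[$(b)$] If $\delta\to0$ after $m\to\infty$, then \eqref{eq:chain} holds with $\tau_*=\tau$ and
$\rho(s)=e^{-\cE_-^2s}$.
\end{itemize}
\end{theorem}

In particular, a network whose width depends on $n/d$ and $\epsilon$, but not on $d$, reduces the root mean
square residual to $\epsilon\tau$ by time $(\cE_-^{-2}+o(1))(n/d)\log(1/\epsilon)$.

\section{A sharp lower bound on the overfitting time}\label{sec:lower}

The constant $\cE_+$ limits the speed of overfitting for every target, width and initialization.

\begin{theorem}\label{thm:lower}
Let $\varphi$, $m$ and the weights $|a_i(0)|\le a_0$ be arbitrary. For $\delta\le1$ and
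$0\le T\le t\le s/\delta$,
\begin{gather}
\gamma(t)\le\gamma(T)+\sqrt{\delta t\,(\tr(T)-\tr(t))},\qquad
\big|\sqrt{2\ts(t)}-\sqrt{2\tr(t)}\big|\le\|\sigma'\|_\infty\gamma(t),\label{eq:soft}\\
\sqrt{2\tr(t)}\ \ge\ \tau-\cE_+\gamma(t)-C\delta^{1/4}.\label{eq:hard}
\end{gather}
The constant $C$ depends on $s$, $a_0$, $\sigma$ and the label distribution, but not on $m$ or $\delta$.
\end{theorem}

The elementary bounds \eqref{eq:soft} already exclude overfitting at times $o(n/d)$, and \eqref{eq:hard}
supplies the constant. Suppose that the train error has reached the Bayes level $\tau^2/2+o(1)$ by a time
$T=o(1/\delta)$. To lower it to $\epsilon^2\tau^2/2$ then requires
\begin{equation}\label{eq:time}
\delta t\ \ge\ \frac{2}{\cE_+^2}\cdot\frac{1-\epsilon}{1+\epsilon}-o(1).
\end{equation}
For pure noise, Corollary \ref{cor:exact} gives the value $\cE^{-2}\log(1/\epsilon)$ as $M\to\infty$ and
$\alpha\to0$. The two expressions differ by $O((1-\epsilon)^3)$ as $\epsilon\to1$, so the constant in
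\eqref{eq:time} cannot be improved.

\section{Discussion}\label{sec:disc}

\noindent{\bf Rate of overfitting ({\sf Q1}).} In the setting of Theorem \ref{thm:curve}, the generalization
error starts as $\tau_*^2\cE^2\,td/n$ with $\cE\in[\cE_-,\cE_+]$. These bounds involve neither $\alpha$ nor the
linear part of $\sigma$. The nonlinear part of the target acts as additional noise, as anticipated in
\cite{MU25}.

\smallskip\noindent{\bf Interpolation mechanism ({\sf Q2}).} Each neuron acquires a correlation of only
$\cE\sqrt{d/n}$ with the noise. Different neurons are nearly orthogonal, so averaging removes everything except
this common correlation. The residual then shrinks without changing direction, which explains the exponential
curve.

\smallskip\noindent{\bf Final complexity ({\sf Q3}).} In Corollary \ref{cor:exact}, $\|a\|_1/m$ tends to
$(\tau_*/\cE)\sqrt{n/d}$. For pure noise this is the least value compatible with \eqref{eq:hard}.

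\smallskip\noindent{\bf Limitations.} Unlike \eqref{eq:MU}, our results take $n,d\to\infty$ first and need a
smooth activation. Theorem \ref{thm:curve} does not cover nonzero targets for which \eqref{eq:MF} stays
bounded, such as $\varphi=\sigma$. Its bounds do not match if $\alpha>0$ or $\cE_-<\cE_+$. Physics calculations
\cite{LCLR26} predict $\cE_-=\cE_+$ for some mixed covariances as well. For any activation with this property,
the theorem gives the exact curve at $\alpha=0$.

\appendix

\section{Setting: The limit flow}

Let $\cH=\bigoplus_{\ell\ge0}\cK_\ell$, where each $\cK_\ell$ is a real, separable, infinite-dimensional Hilbert
space. Fix an orthonormal basis $u_1,\dots,u_k,w_1^0,w_2^0,\dots$ of $\cK_0$ and put
$\cU={\rm span}(u_1,\dots,u_k)$. Let $\Pi_\ell$ project on $\cK_0\oplus\dots\oplus\cK_\ell$, and let
$\sP_w=I-w\<w,\cdot\>$.

Let $\xi$ be an isonormal Gaussian process on $\cH$, so that $\E[\xi v\,\xi w]=\<v,w\>$. Let $\zeta$ be an
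independent copy of the noise. Denote by $\cF_\ell$ the $\sigma$-field generated by $\zeta$ and
$\xi\Pi_\ell\cH$. The space $L^2$ of functions of $(\zeta,\xi)$ is the orthogonal sum of $\cL_0=L^2(\cF_0)$ and
the spaces $\cL_\ell=L^2(\cF_\ell)\ominus L^2(\cF_{\ell-1})$. Fix a linear isometry $V:L^2\to\cH$ that maps each
$\cL_\ell$ onto $\cK_{\ell+1}$. We view $\xi$ as an isometry from $\cH$ into $L^2$, and define
\[
\cX=\xi+\sqrt\delta\,V^*,\qquad \cX^*=\xi^*+\sqrt\delta\,V .
\]
These operators replace the data matrix $X\in\R^{n\times d}$ and $X^\sT/n$. Unmarked norms are those of $\cH$
and $L^2$. With $y=\varphi(\xi u_1,\dots,\xi u_k)+\tau\zeta$, put
\[
f=\frac1m\sum_ia_i\sigma(\cX w_i),\qquad f^\circ=\frac1m\sum_ia_i\sigma(\xi w_i),\qquad r=y-f,\qquad
r^\circ=y-f^\circ .
\]
The limit flow is
\begin{equation}\label{eq:flow}
\dot a_i=\<r,\sigma(\cX w_i)\>,\qquad \dot w_i=a_i\sP_{w_i}\cX^*\big(r\,\sigma'(\cX w_i)\big),\qquad
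w_i(0)=w_i^0 .
\end{equation}
Solutions have $\|w_i\|=1$, and the chain rule gives
\begin{equation}\label{eq:diss}
-\frac{\de}{\de t}\frac{\|r\|^2}2=\frac1m\sum_i\big(\dot a_i^2+\|\dot w_i\|^2\big).
\end{equation}

\begin{lemma}\label{lem:limit}
Equation \eqref{eq:flow} has a unique global solution. For each $t$, the weights $a_i(t)$ and the Gram matrix
of $(U,w_1(t),\dots,w_m(t))$ under \eqref{eq:GF} converge in probability to their counterparts under
\eqref{eq:flow}. Further, $\tr=\|r\|^2/2$ and $\ts=\|r^\circ\|^2/2$.
\end{lemma}

\begin{proof}
\emph{Finite computations.} Start from the columns of $U$, the $w_i(0)$ and the noise vector. Allow finitely
many operations of three kinds: linear combinations, multiplication by $X$ or $X^\sT/n$, and entrywise
application to vectors in $\R^n$ of a continuous function with at most linear growth. Perform the same
operations in $(\cH,L^2)$, which we call the model. We claim that the Gram matrix of the vectors in $\R^d$
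converges to its value in the model, and that so does the joint empirical law of the vectors in $\R^n$, in the
Wasserstein distance $W_2$.

We argue by induction, and only the multiplications need attention. Apply Gram--Schmidt with the coefficients
of the model. We may then assume that the successive inputs $v_1,v_2,\dots$ to $\cX$ are orthonormal, and
likewise the inputs $g_1,g_2,\dots$ to $\cX^*$. Indeed, an input that vanishes in the model has a negligible
image in finite dimension, because $\|X\|_{\rm op}=O(\sqrt n)$.

In the model, every vector computed so far lies in $\cK_0+V{\rm span}(g_b)$. Every random variable computed so
far is a function of $\zeta$ and the $\xi v_a$. Here $a,b$ range over past inputs. For new inputs $v$ and $g$,
it follows that $V^*v\in{\rm span}(g_b)$ and $\xi^*g\in{\rm span}(v_a)$, and that
\[
\cX v=\sum_b\<\cX^*g_b,v\>g_b+\xi v,\qquad \cX^*g=\sum_a\<g,\cX v_a\>v_a+\sqrt\delta\,Vg .
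\]
The variable $\xi v$ is independent of the past, and $Vg$ is a unit vector orthogonal to all past vectors. The
two structural properties are therefore preserved.

In finite dimension, condition on the past products. The block of $X$ orthogonal to all past inputs is then a
fresh Gaussian matrix. Hence the same two formulas hold up to negligible errors, with $\xi v$ replaced by a
fresh ${\sf N}(0,I_n)$ vector and $\sqrt\delta Vg$ by a fresh ${\sf N}(0,I_d/n)$ vector. The law of large
numbers completes the induction.

\emph{Continuous time.} Fix a horizon $T$. By \eqref{eq:diss} and its finite-dimensional version, solutions
have $|\dot a_i|\le C$. We may thus cut off the vector field $\mathcal V$ outside a bounded set. Splitting
according to whether $|y|\le M$, and using that $y$ is sub-Gaussian, we get for every $M\ge1$
\begin{equation}\label{eq:osgood}
\|\mathcal V\|\le C,\qquad \|\mathcal V(\theta)-\mathcal V(\theta')\|\le CM\|\theta-\theta'\|+Ce^{-cM^2}.
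\end{equation}
For each $M$, the same bounds hold in finite dimension with probability tending to one. By Gronwall's
inequality, two solutions, or Euler polygons of step at most $\epsilon$, differ by at most
$Ce^{CMT}(M\epsilon+e^{-cM^2})$. This vanishes as $\epsilon\to0$ and then $M\to\infty$. We obtain existence,
uniqueness, and an Euler approximation that is uniform in the dimension.

At fixed $\epsilon$, the Euler scheme is a finite computation whose scalar coefficients are continuous
functions of earlier inner products. By \eqref{eq:osgood} we may replace them one after the other by their
limits. Finally, $\widehat R_n^{1/2}$ is Lipschitz on bounded sets, uniformly in the dimension, and $R$ is a
continuous function of $a$ and the Gram matrix.
\end{proof}

\paragraph{Symmetries.} Let $O$ permute the $w_i^0$ and fix $\cU$. Suppose that $O$ is defined on
$\Pi_\ell\cH$. The substitution $\xi v\mapsto\xi Ov$ defines a law-preserving unitary map $\Gamma$ of
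$L^2(\cF_\ell)$, and we set $O=V\Gamma V^*$ on $\cK_{\ell+1}$. This extends $O$ to $\cH$. The extension commutes
with the $\Pi_\ell$ and satisfies $\Gamma\xi=\xi O$ and $OV=V\Gamma$. Also, $\Gamma$ commutes with pointwise
operations. By uniqueness, all flows below are equivariant under permutations. If $\zeta$ is symmetric, we may
include the substitution $\zeta\mapsto-\zeta$ in $\Gamma$.

\paragraph{Expansions.} For $\psi\in\{\tsig,\sigma'\}$ and unit vectors $w,z$, the mean value formula gives
\begin{equation}\label{eq:taylor}
\begin{gathered}
\psi(\cX w)=\psi(\xi w)+\sqrt\delta\,D_\psi(w)\,V^*w,\\
|D_\psi(w)|\le\|\psi'\|_\infty,\qquad \|D_\psi(w)-\psi'(\xi z)\|_4\le C(\sqrt\delta+\|w-z\|)^{1/2}.
\end{gathered}
\end{equation}
The last bound uses $\|\cdot\|_4^2\le\|\cdot\|_\infty\|\cdot\|_2$. H\"older's inequality also gives
\begin{equation}\label{eq:holder}
\|\xi^*(g_1g_2g_3)\|=\sup_{\|v\|=1}\E[g_1g_2g_3\,\xi v]\le C\|g_1\|_8\|g_2\|_4\|g_3\|_2 .
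\end{equation}

\section{The spin glass seen by one neuron}\label{app:glass}

Let $\eta$ be $\cF_0$-measurable and sub-Gaussian, with $\|\eta\|=1$, and independent of $\xi\cH'$ for a
subspace $\cH'$. We use two cases. In the first, $\eta=\zeta$ and $\cH'=\cH$. In the second, $\eta$ is a
function of $(\zeta,\xi\cU)$ and $\cH'=\cU^\perp$. Write $\Pi'$ for the projector on $\cH'$. For unit
$w\in\cH'$, define
\begin{gather*}
\phi(w)=V\big(\eta\,\tsig'(\xi w)\big),\qquad \cS(w)=\<w,\phi(w)\>,\\
T_wv=\Pi'\xi^*\big(\eta\,\sigma''(\xi w)V^*v\big)-\E\big[\eta\,\sigma'''(\xi w)V^*v\big]\,w .
\end{gather*}
The operators $T_w$ are uniformly bounded. The gradient of $\cS$ on the unit sphere of $\cH'$ is
$\nabla\cS(w)=\sP_w(\phi(w)+T_ww)$, which is bounded and Lipschitz by \eqref{eq:holder}. The Hermite expansion
and Gaussian integration by parts give, for unit $v,w\in\cH'$,
\begin{equation}\label{eq:rules}
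\<\phi(v),\phi(w)\>=\tilde h'(\<v,w\>),\quad T_w\phi(v)=h''(\<v,w\>)\,v,\quad \<w_i^0,\phi(w)\>=0,\quad
T_ww_i^0=0 .
\end{equation}
In the first case, \eqref{eq:taylor} and \eqref{eq:holder} give, uniformly over unit $w$,
\begin{equation}\label{eq:expand}
\begin{split}
\<\zeta,\tsig(\cX w)\>&=\sqrt\delta\,\big[\cS(w)+O(\delta^{1/4})\big],\\
\sP_w\cX^*\big(\zeta\tsig'(\cX w)\big)&=\sqrt\delta\,\big[\nabla\cS(w)+O(\delta^{1/4})\big].
\end{split}
\end{equation}
The terms of order zero vanish because $\zeta$ is centered and independent of $\xi$.

\subsection{Rigidity near the algorithmic threshold}

Part $(a)$ of the next lemma is a version of the algorithmic threshold of \cite{Sub21,HS25}. The martingale
decomposition follows the idea of \cite{AMS21}; see \cite{MZ24,HSS26} for thresholds of single neurons. What we
need in addition is the stability statement $(b)$.

\begin{lemma}\label{lem:rigid}
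$(a)$ We have $|\cS|\le\cE_+$.

\noindent$(b)$ Let $z_1,\dots,z_m\in\cH'$ be unit vectors with $\<z_i,z_j\>=-1/(m-1)$ for $i\ne j$. Assume that
$S=\cS(z_i)$ and all the norms $\|\Pi_\ell z_i\|$ do not depend on $i$. Let $D_i$ be random variables with
$|D_i|\le L$ and $\|D_i-\tsig'(\xi z_i)\|_4\le\epsilon$. Then $g=m^{-1}\sum_iD_iV^*z_i$ satisfies, for every
$\lambda>0$,
\[
\<\eta,g\>=S+O(\epsilon),\qquad {\rm dist}(g,\R\eta)\le\Delta_\lambda(S)+C(\epsilon+m^{-1/2})/\lambda .
\]
\end{lemma}

\begin{proof}
Fix a unit $w\in\cH'$. Put $q_\ell=\|\Pi_\ell w\|^2$ and $Y_\ell=\E[\tsig'(\xi w)\,|\,\cF_\ell]$, with
$q_{-1}=Y_{-1}=0$. Then $\|Y_\ell\|^2=\tilde h'(q_\ell)$. The component of $\eta\tsig'(\xi w)$ in $\cL_\ell$ is
$d_\ell=\eta(Y_\ell-Y_{\ell-1})$. Let $p_\ell$ be the component of $V^*w$ in $\cL_\ell$. We have
\[
\cS(w)=\sum_\ell\<p_\ell,d_\ell\>,\qquad \|p_\ell\|^2=q_{\ell+1}-q_\ell,\qquad
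\|d_\ell\|^2=\int_{q_{\ell-1}}^{q_\ell}h''(q)\,\de q .
\]
Set $\lambda_\ell=\lambda\vee\sqrt{h''(q_\ell)}$. Since $h''$ is nondecreasing on $[0,1]$,
\[
\sum_\ell\lambda_\ell\|p_\ell\|^2\le\cE_++\lambda\,|\{h''<\lambda^2\}|,\qquad
\sum_\ell\|d_\ell\|^2/\lambda_\ell\le\cE_+ .
\]
Cauchy--Schwarz and the limit $\lambda\to0$ give $(a)$. Next let
$A(w)=\sum_\ell(Y_\ell-Y_{\ell-1})/\lambda_\ell$. Expanding the squares gives
\[
\lambda\|V^*w-\eta A(w)\|^2\le\sum_\ell\lambda_\ell\|p_\ell-d_\ell/\lambda_\ell\|^2
\le2(\cE_+-\cS(w))+\lambda\,|\{h''<\lambda^2\}| .
\]
By summation by parts, $A(w)$ is a combination of $Y_0,Y_1,\dots,Y_\infty$ with nonnegative weights of total
mass at most $1/\lambda$. In particular $|A(w)|\le L/\lambda$.

The first claim in $(b)$ is immediate. For the second, replace $V^*z_i$ by $\eta A(z_i)$, and then $D_i$ by
$\tsig'(\xi z_i)$. This changes $g$ by at most $\Delta_\lambda(S)+C\epsilon/\lambda$. The result is $\eta W$,
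where $W=m^{-1}\sum_i\tsig'(\xi z_i)A(z_i)$ is independent of $\eta$.

The weights above are the same for all $i$. So $W$ is a combination, of mass at most $1/\lambda$, of the
variables $m^{-1}\sum_i\tsig'(\xi z_i)\psi_\ell(\xi\Pi_\ell z_i)$, where $\psi_\ell$ is a Gaussian smoothing of
$\tsig'$. The gradient of such a variable with respect to $\xi$ has the form
$m^{-1}\sum_i(c_iz_i+c_i'\Pi_\ell z_i)$ with $|c_i|,|c_i'|\le C$. Its norm is at most $Cm^{-1/2}$, because the
Gram matrix of the $z_i$ has norm at most $2$. The Gaussian Poincar\'e inequality yields
$\|W-\E W\|\le Cm^{-1/2}/\lambda$, which proves $(b)$.
\end{proof}

\subsection{The energy reached by gradient ascent}

For monomial $\tilde h$, the value in the next lemma is the threshold predicted in \cite{CK93} and established
for low-temperature Langevin dynamics in \cite{Sel24}. The general expression also occurs in the count of
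critical points in \cite{AB13}. We prove what we need directly.

\begin{lemma}\label{lem:threshold}
Let $\hat w_i'=\nabla\cS(\hat w_i)$ with $\hat w_i(0)=w_i^0$. For different $i$, these trajectories span
orthogonal subspaces. The function $\cE(\vt)=\cS(\hat w_i(\vt))$ depends only on $\tilde h$. It is
nondecreasing, vanishes at $0$, and its limit $\cE_-:=\cE(\infty)$ satisfies \eqref{eq:energies}.
\end{lemma}

\begin{proof}
Let $\cC_0=\R_+w_i^0$. Let $\cC_{j+1}$ be the convex cone generated by $w_i^0$ and the vectors $\phi(v)$, for
unit $v\in\cC_j$. Let $\cC$ be the closure of $\bigcup_j\cC_j$. By \eqref{eq:rules} and induction, inner
products within $\cC$ are nonnegative. Since $\tilde h'(0)=0$, the cones for different $i$ are orthogonal. For
unit $w\in\cC$, we have $\phi(w)\in\cC$ and $T_w\cC\subseteq\cC$.

Write $\nabla\cS(w)=\phi(w)+T_ww-\nu w$, where $\nu=\cS(w)+\<w,T_ww\>$ is bounded. Small normalized Euler
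steps preserve $\cC$, and hence so does the flow. The inner products of the Euler iterates are determined by
\eqref{eq:rules}, so $\cE(\cdot)$ depends only on $\tilde h$.

Let $\kappa=h''(1)/\tilde h'(1)$. The ratio $qh''(q)/\tilde h'(q)$ is nondecreasing on $(0,1]$, because
$\tilde h'$ has nonnegative coefficients. Checking on generators, we get $\<w,T_wv\>\le\kappa\<\phi(w),v\>$ for
all $v\in\cC$ and unit $w\in\cC$. Therefore
\begin{equation}\label{eq:nu}
0\le\nu\le(1+\kappa)\cS(w).
\end{equation}

As $\cS$ is bounded, $\nabla\cS(\hat w_i)\to0$ along a sequence of times tending to infinity. At these times
write $w=\hat w_i$ and $x_j=\<\phi(w),T_w^jw\>\ge0$, and set $x_{-1}=1/\kappa$. Since $T_w\phi(w)=h''(1)w$ and
$\|\phi(w)\|^2=\tilde h'(1)$,
\[
\<\phi(w),T_w^j\nabla\cS(w)\>=h''(1)x_{j-1}+x_{j+1}-\nu x_j,\qquad j\ge0 .
\]
Pass to a subsequence along which $\nu$ and all the $x_j$ converge. The limit is a nonzero, nonnegative
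solution of $x_{j+1}=\nu x_j-h''(1)x_{j-1}$. If $0\le\nu<2\sqrt{h''(1)}$, the characteristic roots are not real
and every nonzero solution changes sign. Thus $\nu\ge2\sqrt{h''(1)}$ in the limit, and \eqref{eq:nu} gives the
lower bound in \eqref{eq:energies}. The upper bound is Lemma \ref{lem:rigid}$(a)$.
\end{proof}

\section{Dynamical regimes: Proof of Theorem \ref{thm:curve}}

\subsection{General preliminaries}

We work on $[0,s/\delta]$. Constants $c,C>0$ do not depend on $\delta$, $m$, or the parameter $\Theta$
introduced below. Note that $1/m\le C\delta$. Put $\tilde y=y-\xi\xi^*y$, so that $\|\tilde y\|=\tau_*$. We
apply Appendix \ref{app:glass} with $\eta=\tilde y/\tau_*$ and $\cH'=\cU^\perp$.

By permutation symmetry, $a=a_i$ and $J=\|\dot w_i\|$ do not depend on $i$. We will see that $a$ stays positive,
so that $\gamma=\sqrt\delta\,a$. Define
\[
\ow=\frac1m\sum_iw_i,\qquad b=\sqrt{1-\|\ow\|^2},\qquad z_i=\frac{w_i-\ow}b,\qquad S=\cS(z_i),\qquad
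g=\frac{f-f^\circ}\gamma .
\]
The $z_i$ are orthogonal to every permutation-invariant vector, in particular to $\cU$ and $\ow$. They satisfy
the hypotheses of Lemma \ref{lem:rigid}$(b)$. From \eqref{eq:diss}, \eqref{eq:taylor} and
$\xi^*f^\circ=\mu_1a\ow$ we get
\begin{equation}\label{eq:apriori}
\int(\dot a^2+J^2)\,\de t\le C,\qquad |a(t)-a(t')|\le C|t-t'|^{1/2},\qquad
\gamma+\|f\|+\|g\|+a\|\ow\|\le C .
\end{equation}
The variable $f^\circ$ is centered and Lipschitz in $\xi$, with constant $Ca(\|\ow\|+m^{-1/2})\le C$. So
$r^\circ$ is bounded in every $L^q$, $q<\infty$.

For $\|v\|\le1$, let $\sigma[v]=\E_G\,\sigma(\xi v+\sqrt{1-\|v\|^2}\,G)$, and define $\tsig[v]$ in the same way.
Then $\<\sigma[v],\sigma[v']\>=h(\<v,v'\>)$, and the Hermite expansion gives
\begin{equation}\label{eq:nl}
\|\tsig[v]-\tsig[v']\|\le C(\|v\|+\|v'\|)\|v-v'\| .
\end{equation}
For $v\in\cU$ we have $\Rmf(a,v)=\|y-a\sigma[v]\|^2/2$. Conditioning on $(\zeta,\xi\cU)$ shows that
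\begin{equation}\label{eq:jensen}
\ts\ge\min_v\Rmf(a,v).
\end{equation}

\paragraph{The reference predictor.} Suppose that the model is escaping. The function $\Rmf(a,\beta/a)$ is
analytic in $(1/a,\beta)$ near $1/a=0$, where it equals $(\tau_*^2+\|\xi^*y-\mu_1\beta\|^2)/2$. For large $a$,
the implicit function theorem gives a critical point $v_a$ of $\Rmf(a,\cdot)$ with $\mu_1av_a=\xi^*y+O(1/a)$.
The value $P(a)=\Rmf(a,v_a)$ is analytic in $1/a$ and exceeds its limit $\tau_*^2/2$. Hence, for some integer
$\jmath\ge1$,
\begin{equation}\label{eq:power}
P(a)-\tau_*^2/2\ \asymp\ -aP'(a)\ \asymp\ a^{-\jmath}.
\end{equation}
In this case put $\omega=1/a$. For pure noise put $v_a=0$, $P=\tau^2/2$ and $\omega=\|\ow\|+\sqrt\delta$. In
both cases define
\[
f_a=a\sigma[v_a],\qquad r_a=y-f_a,\qquad F=f-f_a,\qquad Q=\|f\|^2-\|f_a\|^2,\qquad
\Psi=\frac{P(a)-\tr}\gamma .
\]
We then have
\[
\|\ow\|+\|v_a\|+\sqrt\delta+\|r_a-\tilde y\|\le C\omega,\qquad \omega\le C/a,\qquad \|r_a\|_4+\|F\|\le C .
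\]
Criticality of $v_a$ gives $P-aP'=(\|y\|^2-\|f_a\|^2)/2$. Also
$a\dot a=\<r,f\>=(\|y\|^2-\|f\|^2)/2-\tr$. Together with \eqref{eq:diss}, these yield two exact identities:
\begin{equation}\label{eq:identities}
a\dot a=-aP'(a)+\gamma\Psi-\frac Q2,\qquad \gamma\dot\Psi=J^2-\frac{\dot a}{2a}\,Q .
\end{equation}

\begin{lemma}\label{lem:static}
Put $\eps=J/a+\gamma a^{-1/2}$. There is $\omega_0>0$ such that, whenever $a\ge a_0/2$ and $\omega\le\omega_0$,
\begin{gather}
\<\eta,f^\circ\>=O(\omega),\quad \<\eta,g\>=S+O(\omega^{1/2}),\quad
{\rm dist}(g,\R\eta)\le\Delta_\lambda(S)+C_\lambda\omega^{1/2},\label{eq:s1}\\
\|F\|\le C(\gamma+J/a),\qquad \|\xi^*F\|\le C\eps,\qquad Q=\|F\|^2+O(\eps),\label{eq:s2}\\
\gamma\Psi=\gamma\tau_*S-\tfrac12\|F\|^2+O(\gamma\omega^{1/2}+\omega\|F\|^2),\label{eq:s3}\\
\Psi\le C,\qquad |\gamma\Psi|+a\,|\dot a+P'(a)|\le C(\gamma+J/a).\label{eq:s4}
\end{gather}
Moreover, fix $\oK>K$. If $E<\cE_-$ is close enough to $\cE_-$ and $\delta$ is small, then
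\begin{equation}\label{eq:s5}
S\ge E\quad\Longrightarrow\quad Q\le\oK^2\gamma^2+C\eps ,
\end{equation}
where $C$ may depend on $\oK$.
\end{lemma}

\begin{proof}
\noindent{\bf Proof of \eqref{eq:s1}.} Let $N=f^\circ-a\sigma[\ow]$. It satisfies $\xi^*N=0$ and is orthogonal
to all functions of $(\zeta,\xi\cU)$. So $\<\eta,f^\circ\>=a\<\eta,\tsig[\ow]\>=O(a\|\ow\|^2)=O(\omega)$. By
\eqref{eq:taylor} and $\|w_i-z_i\|\le2\|\ow\|$, we have $g=m^{-1}\sum_iD_{\tsig}(w_i)V^*z_i+O(\omega)$. Now
apply Lemma \ref{lem:rigid}$(b)$.

\smallskip\noindent{\bf Proof of \eqref{eq:s2}.} Let $q=\<w_1,w_2\>=\|\ow\|^2+O(1/m)$. Since
$|\tilde h'(x)|\le C|x|$ and $|q|\le C/a^2$,
\begin{equation}\label{eq:N}
\|N\|^2=a^2\Big[\frac{\tilde h(1)}m+\frac{m-1}m\tilde h(q)-\tilde h(\|\ow\|^2)\Big]
\le\frac{\tilde h(1)}{m\delta}\gamma^2+C\delta .
\end{equation}
Write $F=a(\sigma[\ow]-\sigma[v_a])+N+\gamma g$ and $\Lambda=\|F\|+\gamma$. Applying $\xi^*$ gives
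$a\|\ow-v_a\|\le C\Lambda$. Applying $I-\xi\xi^*$ and using \eqref{eq:nl} then gives
\begin{equation}\label{eq:F}
\|F\|\le\|\xi^*F\|+C\omega\Lambda+\|N+\gamma g\| .
\end{equation}
The function $H(v)=\<r_a,\sigma[v]\>$ depends only on the projection of $v$ on $\cU$. It vanishes for pure
noise. Otherwise $\nabla H(v_a)=0$, and the Hessian of $H$ is bounded near $0$. In both cases
\begin{equation}\label{eq:H}
\|\nabla H(\ow)\|\le C\omega\Lambda,\qquad
|\<r_a,f^\circ-f_a\>|=a|H(\ow)-H(v_a)|\le C\omega\Lambda^2 .
\end{equation}

We bound $\xi^*F$ through the velocity of $\ow$. For a unit vector $x\in\cH$,
\[
\<\dot{\ow},x\>=a\<r_a-F,B\>,\qquad B=\frac1m\sum_i\sigma'(\cX w_i)\,\cX\sP_{w_i}x .
\]
Replacing $\cX$ by $\xi$ changes $\<r_a,B\>$ by $O(\sqrt\delta)$, and turns it into
$m^{-1}\sum_i\<\nabla H(\ow),\sP_{w_i}x\>$. Next, $m^{-1}\sum_i|\<w_i,x\>|\le C\omega$. The bounded variable
$m^{-1}\sum_i\tsig'(\cX w_i)$ has $L^2$ norm at most $C(m^{-1}+|q|+\delta)^{1/2}\le C\omega$, and hence $L^4$
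norm at most $C\omega^{1/2}$. It follows that $\|B-\mu_1\xi x\|\le C\omega^{1/2}$. Since $\|\dot{\ow}\|\le J$ and
$\mu_1\ne0$, we conclude that
\[
\|\xi^*F\|\le C\big(J/a+\sqrt\delta+\omega^{1/2}\Lambda\big).
\]
Insert this in \eqref{eq:F} and use $\sqrt\delta=\gamma/a$. For small $\omega$ we get
$\Lambda\le C(\gamma+J/a)$, and then $\|\xi^*F\|\le C\eps$. Finally
$Q-\|F\|^2=2\<f_a,F\>=O(\|\xi^*F\|+\omega\|F\|)=O(\eps)$.

\smallskip\noindent{\bf Proof of \eqref{eq:s3}--\eqref{eq:s5}.} We have $\gamma\Psi=\<r_a,F\>-\|F\|^2/2$, so
\eqref{eq:s3} follows from \eqref{eq:s1} and \eqref{eq:H}. Then \eqref{eq:s4} follows from \eqref{eq:s2},
\eqref{eq:s3}, \eqref{eq:identities} and $\|F\|\le C$. For \eqref{eq:s5}, use $N\perp\eta$ and $|S|\le\cE_+$.
Equations \eqref{eq:s1}, \eqref{eq:N} and \eqref{eq:F} give
\[
\|F\|\le\gamma\Big[\cE_+^2+\Big(\Delta_\lambda(S)+\sqrt{\tilde h(1)/(m\delta)}\Big)^2\Big]^{1/2}+C_\lambda\eps .
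\]
Choose $\lambda$, and then $E$, so that the bracket is at most $\oK^2$ when $S\ge E$. As $\|F\|$ and $\gamma$
are bounded, this implies $\|F\|^2\le\oK^2\gamma^2+C\eps$.
\end{proof}

\subsection{First dynamical regime: mean field evolution}

Define the clock $\vt(t)=\int_0^t\gamma$. Fix $\Theta\ge2$, and let $t_\Theta$ be the first time with
$\vt=\Theta$.

\emph{Escaping case.} Consider a bounded time interval. Replace $\cX$ by $\xi$ in \eqref{eq:flow} and average
over $i$. This shows that $(a,\ow)$ solves \eqref{eq:MF}, read in $\R\times\cH$, up to errors
$O(\sqrt\delta)$. By Gronwall's inequality it converges to the solution of \eqref{eq:MF}. That solution has
$\|v\|<1$. It also has $a>0$, because $\Rmf<\E y^2/2$ along it for $t>0$.

Choose $T\to\infty$ so slowly that this convergence holds on $[0,T]$ and $\vt(T)\to0$. At some time in
$[T-1,T]$ we have $J\le C$. By \eqref{eq:s4} and the monotonicity of $\tr$, it follows that
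$\tr\le\tau_*^2/2+o(1)$ from time $T$ on. Fix a large $A$. If $a=A$ at a later time, then $\gamma=o(1)$ at that
time, and \eqref{eq:jensen} gives $\tr\ge\min_v\Rmf(A,v)-o(1)$. This contradicts the escape assumption. Hence
$a\to\infty$ and $\omega\to0$ uniformly on $[T,s/\delta]$.

\emph{Pure noise.} Put $T=0$. We have $\tr\le\tr(0)=\tau^2/2+O(\delta)$ and $\<\zeta,f\>=\gamma\<\zeta,g\>$. So
$\|f\|^2\le C\gamma$ whenever $a\ge a_0/2$. At such times $a\|\ow\|\le C\sqrt\gamma$, and therefore
$\omega\le C\delta^{1/4}$. For now we stop the flow if $a$ reaches $a_0/2$. We show below that this does not
happen.

\emph{Both cases.} We have $t_\Theta=o(1/\delta)$. By the H\"older bound in \eqref{eq:apriori}, reaching a value
$a\ge2a_0$ advances the clock by at least $c\sqrt\delta a^3$. Thus
\begin{equation}\label{eq:asmall}
a\le C_\Theta\,\delta^{-1/6}\qquad\text{on }[0,t_\Theta].
\end{equation}
On $[T,t_\Theta]$ we therefore have $\gamma\to0$, $\|r^\circ\|\le\tau_*+o(1)$ and
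$\<\eta,r^\circ\>=\tau_*+o(1)$. Consequently, uniformly on this interval, $\tr\to\tau_*^2/2$ and
$r^\circ\to\tilde y$ in $L^2$. By interpolation, $r^\circ\to\tilde y$ in $L^8$.

\subsection{Second dynamical regime: spin glass ascent}

\begin{lemma}\label{lem:ascent}
Uniformly on $[T,t_\Theta]$, we have $S=\cE(\tau_*\vt)+o(1)$.
\end{lemma}

\begin{proof}
Let $\sC$ project on the orthogonal complement of the permutation-invariant vectors. On an equivariant family
of $m$ vectors, it acts by subtracting their mean. It commutes with $\sP_{z_i}$. From \eqref{eq:flow},
\[
\dot z_i=\frac ab\,\sP_{z_i}\sC\big(\Xi_i^0+\sqrt\delta\,\Xi_i^1-\gamma\,\Xi_i^2\big),
\]
where
\begin{gather*}
\Xi_i^0=\xi^*\big(r^\circ\sigma'(\xi w_i)\big),\qquad \Xi_i^2=\cX^*\big(g\,\sigma'(\cX w_i)\big),\\
\Xi_i^1=V\big(r^\circ\sigma'(\cX w_i)\big)+\xi^*\big(r^\circ D_{\sigma'}(w_i)V^*w_i\big).
\end{gather*}

The vector $\sC\Xi_i^0$ lies in the span of the $z_j$ and is invariant under the permutations that fix $i$. It
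is thus a multiple of $z_i$ and does not contribute. Since $\Xi^1_i$ and $\Xi_i^2$ are bounded,
$\dot z_i=O(\sqrt\delta)$ on bounded time intervals. Taking $T$ to grow slowly enough, we get
$z_i(T)=w_i^0+o(1)$.

On $[T,t_\Theta]$, equations \eqref{eq:taylor} and \eqref{eq:holder} give
\[
\Xi_i^1=\mu_1V\tilde y+\tau_*\phi(z_i)+\tau_*\xi^*\big(\eta\sigma''(\xi z_i)V^*z_i\big)+o(1).
\]
The projector $\sC$ removes $V\tilde y$ and all components in $\cU$. So
$\sP_{z_i}\sC\Xi_i^1=\tau_*\sC\nabla\cS(z_i)+o(1)$.

The family $x_i=\sP_{z_i}\sC\Xi_i^2$ is equivariant and sums to zero. Each $x_i$ is orthogonal to $z_i$ and to
$\ow$. The products $\<x_i,z_j\>$, $j\ne i$, are equal and sum to zero, so $x_i$ is orthogonal to every $w_j$.
Hence the $\xi x_i$ are independent of the $\xi w_j$, and they have pairwise correlation $-1/(m-1)$.
Conditioning on the $\xi w_j$ gives $\|m^{-1}\sum_i\sigma'(\xi w_i)\xi x_i\|\le Cm^{-1/2}\|x_1\|$. Therefore
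\[
\|x_1\|^2=\Big\<g,\frac1m\sum_i\sigma'(\cX w_i)\cX x_i\Big\>\le C(m^{-1/2}+\delta^{1/4})\|x_1\| .
\]
The contribution of $\Xi_i^2$ to $\de z_i/\de\vt$ is thus $O(a\delta^{1/4})$, which is $o(1)$ by
\eqref{eq:asmall}.

We have shown that $\de z_i/\de\vt=\tau_*\sC\nabla\cS(z_i)+o(1)$. The curves $\hat w_i(\tau_*\vt)$ satisfy the
same equation, since their velocities are mutually orthogonal and so have mean $O(m^{-1/2})$. Gronwall's
inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:handover}
There is a time $t_1$ with $\vt(t_1)\in[\Theta-1,\Theta]$ such that, with $a_1=a(t_1)$,
\[
\Psi(t_1)\ge\tau_*\cE(\tau_*(\Theta-1))-o(1),\qquad |P'(a_1)|\le Ca_1^3\sqrt\delta .
\]
Further, $a_1$ exceeds any given constant if $\Theta$ is large and then $\delta$ is small.
\end{lemma}

\begin{proof}
For the bound on $\Psi$, by \eqref{eq:s3} and Lemma \ref{lem:ascent}, it suffices that $\|F\|^2=o(\gamma)$
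at $t_1$.

\emph{Pure noise.} Here $F=f$ and
\[
\frac{\de}{\de\vt}\frac{a^2}2=\tau\<\zeta,g\>-\frac{\|f\|^2}\gamma\le C .
\]
So $a\le C_\Theta$ on $[0,t_\Theta]$, and $\tr$ decreases by at most $C_\Theta\sqrt\delta$ on this interval. By
\eqref{eq:s2} and \eqref{eq:diss},
\[
\int\frac{\|f\|^2}\gamma\,\de\vt=\int\|f\|^2\de t\le C\int(\gamma^2+J^2)\,\de t\le C_\Theta\sqrt\delta .
\]
Hence $a^2=a_0^2+2\tau\int_0^\vt\cE(\tau x)\,\de x+o(1)$. This shows that the flow is not stopped before
$t_\Theta$, and that $a_1$ is large when $\Theta$ is large. The integral bound provides the time $t_1$.

\emph{Escaping case.} We already know that $a_1\to\infty$. Let $\cD=\dot a^2+J^2$. We claim that
$\cD\le a^5\delta$ at some time in the window. At that time, \eqref{eq:s4} gives the bound on $P'$. Also,
\eqref{eq:s2} and \eqref{eq:asmall} give $\|F\|^2/\gamma\le Ca^2\sqrt\delta\to0$.

Suppose that the claim fails, and put $X=a\sqrt\cD$. Then $\gamma\le X$ throughout the window. By
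\eqref{eq:s4} and \eqref{eq:power}, we have $a^{-\jmath}\le CX$ and $|\tr-\tau_*^2/2|\le CX$. Therefore
\[
-\frac{\de\tr}{\de\vt}=\frac\cD\gamma\ge a^{1/2}X\ge cX^{1-1/(2\jmath)}
\ge c\,|\tr-\tau_*^2/2|^{1-1/(2\jmath)} .
\]
In particular $\tr$ is strictly decreasing. The integral of $|x|^{-1+1/(2\jmath)}$ over the range of
$\tr-\tau_*^2/2$ in the window is then at least $c$. This is impossible, because that range shrinks to $\{0\}$.
\end{proof}

\subsection{Third dynamical regime: $t=\Theta(1/\delta)$}

\paragraph{Upper bound on the train error.} Fix $\oK>K$, a number $E\in(0,\cE_-)$ as in \eqref{eq:s5}, and
$\varsigma\in(0,\tau_*E)$. Define
\[
Z=\Psi+\tfrac12\oK^2\gamma-\tau_*E,\qquad Y=\oK^2\gamma^2-Q,\qquad
\Upsilon=-P'(a)+\sqrt\delta\,\big(Z+\tau_*E-\oK^2\gamma\big).
\]
By Lemma \ref{lem:handover} we can choose $\Theta$ so that, for small $\delta$, we have
$Z(t_1)\ge\tau_*(\cE_--E)/2$ and $a_1$ is as large as needed below. Let $[t_1,t_2]\subseteq[t_1,s/\delta]$ be
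the maximal interval on which
\begin{equation}\label{eq:boot}
Z\ge0,\qquad a\ge a_1/2,\qquad \oK^2\gamma\le\tau_*E-\varsigma .
\end{equation}

On this interval $Y\ge-C\eps$. If $S\ge E$, this is \eqref{eq:s5}. If $S<E$, it follows from \eqref{eq:s2} and
\eqref{eq:s3}, which give $0\le\gamma Z=\gamma\tau_*(S-E)+Y/2+O(\eps)$. Further, \eqref{eq:power},
\eqref{eq:s4} and Lemma \ref{lem:handover} give
$\varsigma\sqrt\delta\le\Upsilon\le Ca^3\sqrt\delta$.

The identities \eqref{eq:identities} now read $\dot a=\Upsilon+Y/(2a)$ and $\gamma\dot Z=J^2+\dot aY/(2a)$.
Substitute the first in the second and drop the square of $Y$. Young's inequality gives
\[
\gamma\dot Z\ \ge\ J^2-\frac{C\Upsilon\eps}a\ \ge\ \frac{J^2}2-\frac{C\Upsilon^2}{a^4}
-\frac{C\Upsilon\gamma}{a^{3/2}}\ \ge\ \frac{J^2}2-\frac{C\Upsilon\gamma}{a^{3/2}} .
\]
Similarly, $C\eps/a\le J^2/(a^2\gamma)+C\sqrt\delta\,a^{-1/2}$. For $a_1$ large, this yields
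\begin{equation}\label{eq:adot}
\dot a\ \ge\ \Upsilon-\frac\varsigma2\sqrt\delta-\frac{J^2}{a^2\gamma}\ \ge\
\frac\Upsilon2-\frac{J^2}{a^2\gamma}.
\end{equation}
Use \eqref{eq:adot} to eliminate $\Upsilon$ from the preceding display. For a suitable constant $C'$ and large
$a_1$, we obtain
\[
\frac{\de}{\de t}\big(Z-C'a^{-1/2}\big)\ge\frac{J^2}{4\gamma}.
\]
Thus $Z\ge Z(t_1)-C'a_1^{-1/2}>0$. Since $Z\le C$, we also get $\int_{t_1}^{t_2}J^2/\gamma\,\de t\le C$. Then
\eqref{eq:adot} gives $a\ge a_1-C/a_1^2>a_1/2$. So either $t_2=s/\delta$, or the last condition in
\eqref{eq:boot} is an equality at $t_2$.

By \eqref{eq:adot}, we have $\dot\gamma\ge\delta(\tau_*E-\varsigma-\oK^2\gamma)-\sqrt\delta J^2/\gamma$ on
$[t_1,t_2]$. Recall that $\delta t_1\to0$. In both cases, therefore,
\[
\frac{\tau_*E-\varsigma}{\oK^2}\big(1-e^{-\oK^2s}\big)-o(1)\le\gamma(t_2)\le\frac{\tau_*E}{\oK^2}.
\]
Since $\tr$ is nonincreasing and $Z(t_2)\ge0$,
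\[
\tr(s/\delta)\le\tfrac12\tau_*^2-\tau_*E\gamma(t_2)+\tfrac12\oK^2\gamma(t_2)^2+o(1).
\]
The right side decreases in $\gamma(t_2)$ over the stated range. Let $\delta\to0$, then $\varsigma\to0$,
$E\to\cE_-$ and $\oK\to K$. This proves the last inequality in \eqref{eq:chain}.

\paragraph{Lower bound on the train error.} For pure noise and $t\ge t_1$, we have
$C\gamma(t)\ge\tau^2/2-\tr(t_1)\ge\tau E\gamma(t_1)$. So $a\ge ca_1\ge a_0/2$, and the flow is never stopped. In
both cases, Lemma \ref{lem:static} thus applies on all of $[t_1,s/\delta]$, with $\omega\to0$. By
\eqref{eq:s1},
\begin{equation}\label{eq:proj}
\<\eta,r^\circ\>=\tau_*+o(1),\qquad \<\eta,r\>=\tau_*-\gamma S+o(1).
\end{equation}
As $|S|\le\cE_+$, this proves the middle inequality in \eqref{eq:chain}, and the bound on $\ts$.

Split $L^2$ into the range of $\xi$, the line $\R\eta$, and their orthogonal complement. The components of $r$
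and $f$ in the complement are opposite. Hence
\[
\gamma\dot\gamma/\delta=\<r,f\>\le C\|\xi^*r\|+\<\eta,r\>\<\eta,f\>\le C\eps+\cE_+\gamma\|r\|+o(1).
\]
Fix $\gamma_0>0$. Whenever $\gamma\ge\gamma_0$, we have $a\ge\gamma_0/\sqrt\delta$, and so
$\dot\gamma\le\delta[\cE_+\|r\|+o(1)(1+J)]$. We integrate this from the last time at which $\gamma\le\gamma_0$.
By \eqref{eq:apriori}, the upper bound on $\|r\|$ just proved, and the reverse Fatou lemma,
\[
\gamma(s/\delta)\le\gamma_0+\tau_*\cE_+\int_0^s\rho(u)\,\de u+o(1).
\]
Letting $\gamma_0\to0$ proves the first inequality in \eqref{eq:chain}. Finally, \eqref{eq:chain} shows that
$\gamma(s/\delta)$ is bounded away from zero, so $\|\ow\|\le C/a=O(\sqrt\delta)$. The vectors $w_i$ and $\ow$
have the same projection on $\cU$. This completes the proof of Theorem \ref{thm:curve}.\qed

\subsection{Proofs of the corollaries}

We omit terms that are $o(1)$.

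\begin{proof}[Proof of Corollary \ref{cor:onset}]
The lower bound follows from $\ts\ge\tau_*^2/2$ and $\rho(s)^2=1-2\cE_-^2s+O(s^2)$. For the upper bound,
\eqref{eq:chain} gives $\gamma\le\tau_*\cE_+s$ and $\|r\|\le\tau_*$. With \eqref{eq:proj}, this implies
$\|r-\tau_*\eta\|^2\le Cs$. Since $r^\circ=r+\gamma g$,
\[
\ts-\tr=\gamma\<r,g\>+\tfrac12\gamma^2\|g\|^2\le\gamma\tau_*\cE_++Cs^{3/2}
\le\tau_*^2\cE_+^2s+Cs^{3/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exact}]
Call a quantity negligible if it is $O(e^{-cM^2})$ for some $c>0$. Truncation changes the first two derivatives
of the activation negligibly in Gaussian $L^2$. So $h''(q)-b_p^2p(p-1)q^{p-2}$ is negligible, uniformly on
$[0,1]$. By \eqref{eq:energies}, both differences $\cE_\pm-\cE$ are negligible.

We have $L\le CM^{p-1}$. Taking $\lambda=e^{-c'M^2}$ with $c'$ small shows that $\inf_\lambda\Delta_\lambda(S)$
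is negligible whenever $\cE_+-S$ is. In particular $\Delta$ is negligible, and
$K=\cE+O(\alpha+e^{-cM^2})$. The two ends of \eqref{eq:chain} then equal $e^{-\cE^2s}$ up to the stated error.
This gives the formulas for $\tr$ and $\gamma$.

Now let $\alpha=0$. By \eqref{eq:proj},
\[
\tau_*-\cE_+\gamma\le\tau_*-\gamma S=\<\eta,r\>\le\|r\| ,
\]
and the two ends differ negligibly. Hence $\cE_+-S$ and ${\rm dist}(r,\R\eta)$ are negligible. By
\eqref{eq:s1}, so is ${\rm dist}(g,\R\eta)$. Since $r^\circ=r+\gamma g$ and $\<\eta,r^\circ\>=\tau_*$, the
difference $\|r^\circ\|-\tau_*$ is negligible.
\end{proof}

\subsection{Examples of escaping models}\label{app:example}

Assume \eqref{eq:example}. On $(0,1]$, the function $\widehat\varphi(v)/v$ is positive and nonincreasing, while
$h(v^2)/v^2$ has a positive derivative. So $\mathcal Q(v)=\widehat\varphi(v)/\sqrt{h(v^2)}$ satisfies
$\mathcal Q>0$, $\mathcal Q'<0$ and $\mathcal Q(0+)=|\varphi_1|$. For $v>0$,
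\[
2\Rmf(a,v)=\E y^2-\mathcal Q(v)^2+\big(a\sqrt{h(v^2)}-\mathcal Q(v)\big)^2>\tau_*^2 .
\]
For $v\le0$ and large $a$ we have $2\Rmf\ge\E y^2>\tau_*^2$, because $\widehat\varphi(v)\le0$ for small negative
$v$. This gives the second condition in the definition.

Along \eqref{eq:MF} we have $\dot v(0)>0$, and $2\Rmf<\E y^2$ for $t>0$. Hence $a,v>0$ on the trajectory and at
its limit points. Since $\Rmf$ is a strict Lyapunov function, every limit point is an equilibrium. By the last
display there is exactly one equilibrium with $a,v>0$, and it has $v=1$. If it were a limit point, the
trajectory would converge to it. But $\partial_v\Rmf=-\mathcal Q\mathcal Q'>0$ there, so $v$ decreases nearby,
which excludes convergence. Thus there is no limit point, and $a\to\infty$.

\section{Random signs: Proof of Theorem \ref{thm:signs}}\label{app:signs}

\paragraph{One neuron.} Here $\tsig=\sigma$. For $x\in\R$, define
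\[
v_i'=\sP_{v_i}\cX^*\big(\zeta\sigma'(\cX v_i)\big),\qquad v_i(0)=w_i^0,\qquad
E_\delta(x)=\<\zeta,\sigma(\cX v_i(x))\> .
\]
The vector field is Lipschitz. The proof of Lemma \ref{lem:limit} identifies $E_\delta$ with the limit described
before \eqref{eq:newton}. We have $E_\delta(0)=0$, $E_\delta'=\|v_i'\|^2$ and $E'_\delta(0)=\delta h'(1)>0$.

The processes $\cX v_i(\cdot)$ are independent conditionally on $\zeta$. To see this, for a subspace
$\mathcal M$ let $\cO(\mathcal M)\subset L^2$ consist of the functions of $(\zeta,\xi\mathcal M)$ that are odd in
$\xi$. Put
\[
\mathcal M_0^i=\R w_i^0,\qquad \mathcal M_{\ell+1}^i=\R w_i^0\oplus V\cO(\mathcal M_\ell^i),
\]
and let $\mathcal M^i$ be the closure of the union. If $\mathcal M\perp\mathcal M'$, then
$\cO(\mathcal M)\perp\cO(\mathcal M')$, since their elements are independent and centered given $\zeta$. By
induction, the $\mathcal M^i$ are mutually orthogonal. The operator $\cX$ maps $\mathcal M^i$ into
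$\cO(\mathcal M^i)$, and $\cX^*$ maps $\cO(\mathcal M^i)$ into $\mathcal M^i$. As $\sigma'$ is odd, $v_i$ stays
in $\mathcal M^i$. This proves the conditional independence. By permutation symmetry, the conditional laws are
identical.

Because $\zeta$ takes only the values $\pm1$, there is a function $c$ with
\[
\E\big[\sigma(\cX v_i(x))\,\big|\,\zeta\big]=E_\delta(x)\,\zeta+c(x).
\]
The symmetry $\zeta\mapsto-\zeta$ maps $v_i(x)$ to $v_i(-x)$. So $E_\delta$ is odd and $c$ is even. In
particular $x_{-b}=-x_b$, and $|x_b(u)|\ge|b|u$ is nondecreasing for $u\ge0$.

\paragraph{Proof of $(a)$.} Let $b_i=a_i(0)$ and consider the trial solution
\[
a_i(t)=x_{b_i}'(u(t)),\qquad w_i(t)=v_i\big(x_{b_i}(u(t))\big).
\]
By conditional independence, its output $f$ is within $O(m^{-1/2})$ of $\E[f\,|\,\zeta]$ in $L^2$. The function
$b\mapsto x_b'\,c(x_b)$ is odd, so it integrates to zero against $\pi$. By \eqref{eq:newton}, we conclude that
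$r\to\varrho\,\zeta$ as $m\to\infty$, locally uniformly in $t$.

If $r$ is replaced by $\varrho\,\zeta$, the trial solution satisfies \eqref{eq:flow} exactly. Since $y$ is
bounded, the vector field in \eqref{eq:flow} is Lipschitz on bounded sets for the norm
$\max_i(|a_i|+\|w_i\|)$, uniformly in $m$. By Gronwall's inequality, the true and trial solutions differ by
$o(1)$. Hence $\tr\to\varrho^2/2$. The trial neurons are orthogonal and $h(0)=0$, so $f^\circ\to0$ and
$\ts\to\tau^2/2$.

Differentiating \eqref{eq:newton} gives
\begin{equation}\label{eq:decay}
\dot\varrho=-\varrho\int\big[E_\delta(x_b)^2+(x_b')^2E_\delta'(x_b)\big]\pi(\de b)
\le-\varrho\int E_\delta(x_b)^2\,\pi(\de b),
\end{equation}
where the equality shows that $\varrho>0$. The last integral is nondecreasing in $t$ and positive for $t>0$.
This proves exponential decay.

\paragraph{Proof of $(b)$.} By \eqref{eq:expand} and Gronwall's inequality,
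$\delta^{-1/2}E_\delta(x/\sqrt\delta)\to\cE(x)$ for each $x\ge0$. As $E_\delta$ is monotone,
\[
\liminf\delta^{-1/2}|E_\delta(x)|\ge\cE_-\qquad\text{whenever }\sqrt\delta\,|x|\to\infty .
\]
Suppose that $\varrho(s/\delta)\ge\epsilon>0$ along a sequence $\delta\to0$; otherwise the last inequality in
\eqref{eq:chain} is trivial. Then $|x_b(u(t))|\ge|b|\epsilon t$ for $t\le s/\delta$. Fatou's lemma and
\eqref{eq:decay} give $\limsup\varrho(s/\delta)\le\tau e^{-\cE_-^2s}$.

Next, \eqref{eq:expand} and Lemma \ref{lem:rigid}$(a)$ give $|E_\delta|\le\sqrt\delta(\cE_++o(1))$ uniformly.
In the limit $m\to\infty$ we have $\gamma=\sqrt\delta\int|x_b'(u)|\,\pi(\de b)$. So \eqref{eq:newton} implies
\[
\varrho\ge\tau-(\cE_++o(1))\gamma,\qquad \dot\gamma\le\delta(\cE_++o(1))\varrho .
\]
These yield the other two inequalities in \eqref{eq:chain}.\qed

\section{The overfitting time: Proof of Theorem \ref{thm:lower}}

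Cauchy--Schwarz and \eqref{eq:diss} give
\[
\frac1m\|a(t)-a(T)\|_1\le\Big((t-T)\int_T^t\frac1m\sum_i\dot a_i^2\Big)^{1/2}\le\sqrt{t\,(\tr(T)-\tr(t))}.
\]
Since $\|\cX w-\xi w\|\le\sqrt\delta$ for unit $w$, we also have $\|f-f^\circ\|\le\|\sigma'\|_\infty\gamma$.
This proves \eqref{eq:soft}. In particular, $\gamma$ and $\|f^\circ\|$ are bounded for $t\le s/\delta$.

Let $\beta=m^{-1}\sum_ia_iw_i$. Then $\mu_1\beta=\xi^*f^\circ$ is bounded. By \eqref{eq:expand} and Lemma
\ref{lem:rigid}$(a)$ with $\eta=\zeta$,
\[
\<\zeta,f\>=\sqrt\delta\,\<V\zeta,\mu_1\beta\>+\frac1m\sum_ia_i\<\zeta,\tsig(\cX w_i)\>
\le\cE_+\gamma+C\delta^{1/4}.
\]
Finally $\|r\|\ge\<\zeta,r\>=\tau-\<\zeta,f\>$, which gives \eqref{eq:hard}.\qed

\end{document}
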